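# Consistent Optimization from Noisy Constraints in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear programs with $m$ constraints and $p\ge m$ variables. Each constraint vector is seen once, in Gaussian noise that is about $\sqrt p$ times larger than the vector itself. Existing guarantees leave a constant error in this regime. We show that such programs can be solved consistently, with no assumption of low rank, sparsity or random design. An almost linear time method attains the true optimal cost with vanishing constraint violation whenever $p\le m^{1+o(1)}$, and no method can do so beyond this range. We determine the minimax rate up to lower-order factors. For $p$ proportional to $m$ it is $(\log\log m)^{-3/2+o(1)}$. We also show that a consistent method must allow the norm of its solution to diverge, even when the true optimum lies in the unit ball.

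## 1 Introduction

The constraints of a large optimization problem are often measured rather than specified. Each may describe one user or one sensor, so more data brings more constraints without making any of them more accurate. Xu, Caramanis and Mannor (2012; 2016) formalized this situation. In their model every constraint is observed once, the dimension is comparable to the number of constraints, and the noise is much larger than the signal. The solution is computed from the noisy constraints and judged on the true ones.

Xu et al. (2012) analyze three methods. For the nominal method, which trusts the observations, they bound the fraction of badly violated constraints. The robust method makes most constraints hold by adding a margin proportional to the noise level. The PCA method reduces the computation when the true constraints have low rank. At a fixed noise level none of these error bounds tends to zero, and none bounds the cost of the solution by the true optimum. This leaves open the basic question: *can the true program be solved?*

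There are good reasons to expect that it cannot. No single constraint can be estimated, and at the noise levels considered here even the leading principal component is lost. Guarantees for high-dimensional regression with noisy covariates rest on sparsity or small Gaussian width (Loh & Wainwright, 2012; Belloni et al., 2017; Hirshberg, 2021). The small-data optimization theory of Gupta and Rusmevichientong (2021) puts the noise in the objective. Even the scalar problem of estimating the extreme of many Gaussian means has logarithmic rates (Carpentier et al., 2021).

This paper shows that the true program can be solved, and finds the range of dimensions in which this is possible. The reason is that a good solution need not be close to an optimal one. It may carry a very large error, provided that the error is spread evenly over all directions, because each true constraint looks in only one direction. We run an optimization algorithm on the noisy data in such a way that all of its errors have this form. The noise is amplified at every step, and our lower bound shows that this amplification cannot be avoided.

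The closest phenomenon that we know of is due to Kong and Valiant (2018). They estimate the optimal *value* of a least squares problem from a sublinear number of samples, using unbiased estimates of polynomials in the covariance matrix. Here we produce a *solution*, for arbitrary inequality constraints.

Several ingredients come from earlier work. Cesa-Bianchi et al. (2011) multiply independent noisy copies to obtain unbiased nonlinear gradients, and debiased polynomial losses also appear in *Learning with Erasures* (2027). Splitting a Gaussian observation into independent copies is standard (e.g., Brennan et al., 2018). Montanari and Wein (2022) relate tree-shaped polynomials to iterative algorithms. Karmarkar et al. (2026) solve noiseless matrix games with $\tilde O(\epsilon^{-2/3})$ matrix-vector products, matching a lower bound of Kornowski and Shamir (2024). Our Lemma 1 is a variant of their upper bound. Our lower bound combines a chain construction in the tradition of Nemirovski and Yudin (1983) with information percolation (Polyanskiy & Wu, 2020; Abbe & Boix-Adserà, 2020).

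## 2 Problem Setup

The true problem is

$$\begin{array}{ll}\text{Minimize:}_{x\in\mathcal X}& c^\top x\\ \text{Subject to:}& a_i^\top x\le b_i,\quad i=1,\dots,m.\end{array}\tag{1}$$

Let $A$ be the matrix with rows $a_i^\top$. We observe $\tilde A=A+\sigma G$, where $G$ has iid $\mathcal N(0,1)$ entries. We know $b$, $c$ and $\sigma$. The structural set is $\mathcal X=\{x\in\mathbb R^p:\|x\|\le\rho\}$ with $\rho\in[1,\infty]$, where $\|\cdot\|$ is the Euclidean norm. The main case is $\rho=\infty$, an ordinary linear program.

An instance is *normalized* if $\|a_i\|\le1$ for all $i$, $\|c\|\in\{0,1\}$, and some optimal solution $x^*$ has $\|x^*\|\le1$. We assume nothing else about $A$. Throughout, $p\ge m$ and $\sigma\ge1$. The positive results extend to smaller $p$ and $\sigma$ by adding dummy variables and extra noise.

A *method* is a possibly randomized map from the observations to $\mathcal X$. Following Xu et al. (2012), we measure infeasibility by

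$$V(x,\epsilon)\triangleq\frac1m\sum_{i=1}^m\mathbf 1(a_i^\top x>b_i+\epsilon).$$

Let $\epsilon^*$ be the infimum of those $\epsilon$ for which some method achieves

$$c^\top\hat x\le c^\top x^*\qquad\text{and}\qquad V(\hat x,\epsilon)\le\epsilon^2$$

with probability at least $3/4$ on every normalized instance. Any higher fixed power of $\epsilon$ in place of $\epsilon^2$ changes only the constants below.

The four parameters of the problem enter through a single number $\Lambda$:

$$\tau\triangleq\frac{\sigma^4p}{m},\qquad r\triangleq\min(m,\rho),\qquad Q\triangleq\frac{\log r}{\log(2\tau)},\qquad\Lambda\triangleq\log(2+Q).$$

The symbols $C,C_1,C_2,m_0,\Lambda_0$ denote absolute constants, and $C$ may change from line to line.

**Theorem 1.** *For $m\ge m_0$ we have $\epsilon^*\ge\Lambda^{-3/2}/C$. For $\Lambda\ge\Lambda_0$ we have $\epsilon^*\le C\Lambda^{-3/2}\log^5\Lambda$, and this bound is attained with $m^{1+o(1)}p$ arithmetic operations.*

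Fix $\sigma$ and let $m\to\infty$. The theorem has four consequences, of which the first three concern $\mathcal X=\mathbb R^p$.

1. Consistency, meaning $\epsilon^*\to0$, holds **if and only if** $\log p/\log m\to1$.
2. If $p/m$ is bounded, then $\epsilon^*=(\log\log m)^{-3/2+o(1)}$.
3. Any fixed accuracy is attainable with polynomially fewer constraints than variables. Let $\epsilon$ be small and $p=m^{1+\alpha}$. Accuracy $\epsilon$ is attainable if $\log(1/\alpha)\ge C\epsilon^{-2/3}\log^{10/3}(1/\epsilon)$, and unattainable if $\log(1/\alpha)\le\epsilon^{-2/3}/C$. The number of constraints needed is therefore
$$m=p^{\,1-\exp(-\tilde\Theta(\epsilon^{-2/3}))}.$$
4. No method with bounded output norm is consistent. In particular, no choice of uncertainty set or regularizer gives consistency over a fixed ball.

Every normalized matrix has singular values at most $\sqrt m\le\sigma(mp)^{1/4}$. The right side is the threshold below which the sample principal components of a fixed-rank signal are asymptotically orthogonal to the true ones (Benaych-Georges & Nadakuditi, 2012). Thus all of our positive results hold in the regime where PCA fails.

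## 3 A Technical Lemma

The main tool for the upper bound is a way to evaluate polynomial expressions in $A$ with a small error in every fixed direction.

We first make independent copies of the data. Draw standard Gaussian matrices $G_1,\dots,G_n$ with average $\bar G$, and set

$$A^{(j)}=\tilde A+\sigma\sqrt n\,(G_j-\bar G),\qquad j=1,\dots,n.\tag{2}$$

Corresponding entries of $A^{(j)}$ and $A^{(j')}$ have covariance $\sigma^2+n\sigma^2(\mathbf 1(j=j')-1/n)$. Hence the $A^{(j)}$ are independent observations of $A$ with noise variance $\bar\sigma^2=n\sigma^2$.

A *formula* is an expression tree whose nodes are *primal* vectors in $\mathbb R^p$ or *dual* vectors in $\mathbb R^m$. Fix $M\ge1$. A leaf is a known primal vector of norm at most $M$, or a known dual vector with entries in $[-M,M]$. The operations are:

- the sum of two vectors of the same kind;
- multiplication by a scalar in $[-M,M]$;
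- the entrywise product of two dual vectors;
- the maps $x\mapsto Ax$ and $z\mapsto A^\top z/m$.

The *size* of a formula is its number of nodes. Its *noisy evaluation* replaces every occurrence of $A$ by a different copy from (2).

A random primal vector $X$ is a *$K$-estimate* of $x$ if

$$\mathbb EX=x,\qquad\|x\|^2\le K,\qquad\operatorname{Cov}(X)\preceq(K/m)I.$$

In that case $\mathbb E\|X\|^2\le2Kp/m$. A random dual vector $Z$ is a $K$-estimate of $z$ if, for all $i\ne j$,

$$\mathbb EZ=z,\qquad z_i^2\le K,\qquad\operatorname{Var}(Z_i)\le K,\qquad|\operatorname{Cov}(Z_i,Z_j)|\le K/m.$$

**Proposition 1.** *The noisy evaluation of a formula of size at most $N$ is a $(4M^2\bar\sigma^2p/m)^N$-estimate of its true value. Its entries are polynomials of degree at most $N$ in independent Gaussian variables.*

*Proof.* We use induction on the size. A leaf is an $M^2$-estimate of itself. The inputs of an operation are independent of each other and of the copy used in that operation, so unbiasedness is preserved. Suppose that the inputs have parameters $K,K'\ge1$.

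A sum has parameter $4KK'$, and a scalar multiple has parameter $M^2K$. If $Z$ and $Z'$ have covariance matrices $\Sigma$ and $\Sigma'$, then for all $i,j$,

$$\operatorname{Cov}(Z_iZ_i',Z_jZ_j')=\Sigma_{ij}\Sigma'_{ij}+\Sigma_{ij}z_i'z_j'+z_iz_j\Sigma'_{ij}.$$

So an entrywise product has parameter $3KK'$.

Let $A'$ be a fresh copy. We have $(a_i^\top x)^2\le K$ and

$$\operatorname{Cov}(A'X)=A\operatorname{Cov}(X)A^\top+\bar\sigma^2\,\mathbb E\|X\|^2\,I.$$

The entries of the first term are at most $K/m$ in absolute value, so $A'X$ has parameter $3\bar\sigma^2Kp/m$. Finally, $\|A^\top z/m\|^2\le K$, and for a unit vector $v$,

$$\operatorname{Var}\Big(\frac{v^\top A'^\top Z}{m}\Big)=\frac1{m^2}\sum_{i,j}(a_i^\top v)(a_j^\top v)\Sigma_{ij}+\frac{\bar\sigma^2}{m^2}\mathbb E\|Z\|^2\le\frac{2K+2\bar\sigma^2K}{m}.$$

So $A'^\top Z/m$ has parameter $4\bar\sigma^2K$.

Thus each node contributes a factor of at most $4M^2\bar\sigma^2p/m$. The degree is at most the number of occurrences of $A$. □

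## 4 The Replication Method

In this section we prove the upper bound. The method writes a short run of a first-order algorithm as a formula and evaluates it on the copies. The right step sizes depend on $A$, so it tries all step sizes in a grid and tests the results.

Set $\gamma=C_2\Lambda^{-3/2}\log^4\Lambda$, and

$$R=\frac2\gamma,\quad T=\Big\lceil C_1\gamma^{-2/3}\log^{5/3}\frac1\gamma\Big\rceil,\quad D=\lceil\gamma^{-4}\rceil,\quad\eta=e^{-\gamma^{-4}},\quad N=\lceil\gamma^{-6}\rceil^{T+1}.$$

The constants $C_1,C_2,\Lambda_0$ are chosen sufficiently large, in this order. We may therefore assume that $\gamma$ is smaller than any given absolute constant, and that $T\le1/\gamma$.

Define the dual vector $z(x)$ by

$$z(x)_i=e^{-b_i/\gamma}\sum_{j=0}^D\frac{(a_i^\top x/\gamma)^j}{j!}.$$

Given an array $\theta$ of coefficients, start from $x_0=0$ and, for $0\le t<T$, let

$$v_{t+1}=\theta_t'\,x_t+\theta_t''\,c+\theta_t'''\,\frac{A^\top z(x_t)}m,\qquad x_{t+1}=\sum_{j=1}^{t+1}\theta_{t+1,j}\,v_j.\tag{3}$$

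Write $x_\theta=x_T$. Let $\Theta$ be the set of arrays with entries in $\eta\mathbb Z\cap[-R,R]$. An array has at most $4T^2$ entries, so $\log|\Theta|\le\gamma^{-6}$.

Expand (3) into a tree, using Horner's rule for $z$ and recomputing each subexpression wherever it occurs. Each step multiplies the size by at most $CDT\le\gamma^{-6}$. Hence $x_\theta$ and $z(x_\theta)$ are formulas of size at most $N$. If the unit ball contains a feasible point, then every $b_i\ge-1$, and we may take $M=e^{1/\gamma}$.

**Replication Method:**

1. Form $3N$ copies of $\tilde A$ by (2), and divide them into three sets of $N$.
2. For each $\theta\in\Theta$, use the three sets to obtain noisy evaluations $X_\theta,X_\theta'$ of $x_\theta$ and $Z_\theta$ of $z(x_\theta)$.
3. Accept $\theta$ if $X_\theta^\top X_\theta'\le7$ and $\frac1m\sum_iZ_{\theta,i}\le23$.
4. Choose an accepted $\theta$ that minimizes $c^\top X_\theta$, and return $\hat x=X_\theta-4\gamma c$. Return $0$ instead if nothing is accepted or if this point is outside $\mathcal X$.

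**Theorem 2.** *Suppose that $\Lambda\ge\Lambda_0$, $\|a_i\|\le1$ for all $i$, and $\|c\|\in\{0,1\}$. Let $x^*$ be any feasible point with $\|x^*\|\le1$. With probability at least $1-r^{-1/2}$, the output of the replication method satisfies*

$$c^\top\hat x\le c^\top x^*\qquad\text{and}\qquad V(\hat x,\epsilon)\le e^{9-\epsilon/\gamma}\quad\text{for all }\epsilon\ge0.$$

*The method uses $mp\,e^{O(\Lambda^9)}=m^{1+o(1)}p$ arithmetic operations.*

### 4.1 Proof of Theorem 2

We first show that a noiseless algorithm succeeds in $T$ steps, and then that some array in $\Theta$ imitates it.

For the analysis, append two rows $(a_{m+1},b_{m+1})=(c,c^\top x^*)$ and $(a_{m+2},b_{m+2})=(0,0)$. Give them weights $\pi_i=1$, and give the original rows weights $\pi_i=1/m$. Define

$$F(x)=\log\Big(\sum_{i=1}^{m+2}\pi_ie^{(a_i^\top x-b_i)/\gamma}\Big)+\frac{\|x\|^2}2.$$

This function is convex, and

$$F(x)\ge\|x\|^2/2,\qquad F(x^*)\le\log3+\tfrac12<1.6,\qquad F(0)\le\log3+1/\gamma.\tag{4}$$

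Its gradient is $x+\gamma^{-1}\sum_iy_i(x)a_i$, where $y(x)$ is the probability vector proportional to the terms of the sum.

Consider the following classical subspace method (see, e.g., Drori & Taylor, 2020). Start from $x_0=0$. Stop at step $t$ if $\Delta_t\triangleq F(x_t)-F(x^*)\le1$. Otherwise let $\beta_t=\|\nabla F(x_t)\|$ and $v_{t+1}=\nabla F(x_t)/\beta_t$, and let $x_{t+1}$ minimize $F$ over the span of $v_1,\dots,v_{t+1}$.

The exponent $2/3$ in the next lemma, and the idea of amortizing against the movement of the dual weights, appear in Karmarkar et al. (2026). We give a direct proof because we need a bound with no dependence on $m$ or $p$.

**Lemma 1.** *The subspace method stops within $T$ steps. All iterates satisfy $\|x_t\|\le R$, and $\beta_t\ge1$ before it stops.*

*Proof.* The norm bound follows from (4) and $F(x_t)\le F(0)$. The gradient at $x_t$ is orthogonal to $v_1,\dots,v_t$, so the $v_t$ are orthonormal. Let $\xi_t=|v_{t+1}^\top x^*|$, so that $\sum_t\xi_t^2\le1$. By convexity,

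$$\Delta_t\le\nabla F(x_t)^\top(x_t-x^*)\le\beta_t\xi_t.\tag{5}$$

In particular $\beta_t\ge1$.

Let $\psi_t$ be the entrywise square root of $y(x_t)$. For $j<t$ we have $\nabla F(x_t)^\top(x_j-x_t)=0$, so $F(x_j)-F(x_t)$ is a Bregman divergence of $F$. Therefore

$$\begin{aligned}F(x_j)-F(x_t)&=\mathrm{KL}\big(y(x_t)\,\|\,y(x_j)\big)+\tfrac12\|x_j-x_t\|^2\\&\ge\|\psi_j-\psi_t\|^2+\tfrac12\|x_j-x_t\|^2.\end{aligned}\tag{6}$$

Put $d_t=F(x_t)-F(x_{t+1})$ and $s_t^2=\sum_i(\psi_{t,i}+\psi_{t+1,i})^2(a_i^\top v_{t+1})^2$. Two applications of Cauchy–Schwarz, together with (6), give

$$\begin{aligned}\beta_t&=\big(\nabla F(x_t)-\nabla F(x_{t+1})\big)^\top v_{t+1}\\&\le\gamma^{-1}s_t\|\psi_t-\psi_{t+1}\|+\|x_t-x_{t+1}\|\le\sqrt{d_t\,(\gamma^{-2}s_t^2+2)}.\end{aligned}\tag{7}$$

Fix a step $t_0$ with $\Delta\triangleq\Delta_{t_0}>1$. Suppose that $\Delta_t>\max(1,\Delta/2)$ for $t_0\le t<t_0+n$. Sums over $t$ below run over these $n$ steps. By (4), $\sum_td_t\le F(x_{t_0})\le3\Delta$.

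Let $\psi^{\max}$ be the entrywise maximum of $\psi_{t_0},\dots,\psi_{t_0+n}$. Bessel's inequality gives $\sum_ts_t^2\le4\|\psi^{\max}\|^2$. We bound this norm by the Rademacher–Menshov argument. For each $h\ge0$ with $2^h\le n$, define $\phi_h\ge0$ entrywise by

$$\phi_h^2=\sum_{1\le j\le n/2^h}\big(\psi_{t_0+j2^h}-\psi_{t_0+(j-1)2^h}\big)^2.$$

By (6) and telescoping, $\|\phi_h\|^2\le3\Delta$. Expanding $t-t_0$ in binary shows that $\psi^{\max}\le\psi_{t_0}+\sum_h\phi_h$ entrywise. Hence

$$\sum_ts_t^2\le4\big(1+\sqrt{3\Delta}\,\log_2(2n)\big)^2\le C\Delta\log^2(2n).$$

By (5) and (7), $\Delta^2/4\le d_t(\gamma^{-2}s_t^2+2)\xi_t^2$ at each of the $n$ steps. Take geometric means over $t$, and bound each of the three by the corresponding arithmetic mean:

$$\frac{\Delta^2}4\le\frac{3\Delta}n\cdot\frac{C\gamma^{-2}\Delta\log^2(2n)+2n}n\cdot\frac1n.$$

Thus $n\le C\gamma^{-2/3}\log^{2/3}(1/\gamma)$. Within this many steps the method stops or the gap is halved. By (4), $O(\log(1/\gamma))$ halvings suffice. □

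Now define

$$\Psi(x)=\frac1m\sum_{i=1}^me^{(a_i^\top x-b_i)/\gamma},\qquad g(x)=\frac1m\sum_{i=1}^me^{(a_i^\top x-b_i)/\gamma}a_i.$$

If $\|x\|\le R+1$, then $|a_i^\top x|/\gamma\le3\gamma^{-2}$, and Taylor's theorem gives

$$\big|z(x)_i-e^{(a_i^\top x-b_i)/\gamma}\big|\le e^{4/\gamma^2}(3e\gamma^2)^D\le\eta.\tag{8}$$

**Lemma 2.** *Some $\theta^\circ\in\Theta$ satisfies $F(x_{\theta^\circ})\le3$.*

*Proof.* The sum inside the logarithm in $F$ is at least $1$. So $\nabla F(x)$ is a combination of $x$, $c$ and $g(x)$ with coefficients in $[0,1/\gamma]$. By Lemma 1, the subspace method obeys (3) with coefficients in $[-R,R]$, with $g(x_t)$ in place of $A^\top z(x_t)/m$. If it stops early, continue with $v_t=0$ and keep $x_t$ fixed.

Round these coefficients toward zero to obtain $\theta^\circ\in\Theta$. Let $x_t',v_t'$ be the iterates of (3) for $\theta^\circ$, and put $E_t=\max(\eta,\max_{j\le t}\|v_j'-v_j\|)$. Then $\|x_t'-x_t\|\le T(R+1)E_t$.

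On the ball of radius $R+1$, both the norm and the Lipschitz constant of $g$ are at most $e^{C/\gamma^2}$. With (8), this gives $E_{t+1}\le e^{C/\gamma^2}E_t$ as long as $T(R+1)E_t\le1$. Since $T\le1/\gamma$, induction yields

$$E_t\le e^{C/\gamma^3}\eta\le\sqrt\eta\qquad\text{for all }t\le T.$$

The function $F$ is $2R$-Lipschitz on this ball. Hence $F(x_T')\le2.6+2RT(R+1)\sqrt\eta\le3$. □

*Proof of Theorem 2.* By Proposition 1, all evaluations are $K$-estimates with $K=(12Ne^{2/\gamma}\tau)^N$. For $C_2$ large,

$$\log N\le C\gamma^{-2/3}\log^{8/3}(1/\gamma)\le\Lambda/2.$$

Also $1/\gamma\le\Lambda^{3/2}$ and $\log|\Theta|\le\Lambda^9$, whereas $\log r=(e^\Lambda-2)\log(2\tau)$. So for $\Lambda\ge\Lambda_0$,

$$K,\ \tau,\ 9^N,\ 1/\gamma,\ |\Theta|\ \le\ r^{1/100}.\tag{9}$$

Fix $\theta$. By independence, $\operatorname{Var}(X_\theta^\top X_\theta')\le2K^2/m+K^2p/m^2\le3K^2\tau/m$. The average of the entries of $Z_\theta$ has variance at most $2K/m$. Moreover $\mathbb E\|X_\theta\|^2\le2K\tau$.

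Gaussian hypercontractivity states that $\mathbb Ef^4\le9^N(\mathbb Ef^2)^2$ for every polynomial $f$ of degree at most $N$ in Gaussian variables (Janson, 1997, Chapter 5). It gives $\mathbb E(a_i^\top(X_\theta-x_\theta))^4\le9^NK^2/m^2$ for $i\le m+1$.

Apply Markov's inequality to these four bounds, take a union bound over $i$ and $\theta$, and use (9). With probability at least $1-r^{-1/2}$, every $\theta\in\Theta$ satisfies

$$\begin{gathered}\big|X_\theta^\top X_\theta'-\|x_\theta\|^2\big|\le1,\qquad\Big|\frac1m\sum_i\big(Z_{\theta,i}-z(x_\theta)_i\big)\Big|\le1,\\ \|X_\theta\|\le r/2,\qquad\max_{i\le m+1}|a_i^\top(X_\theta-x_\theta)|\le\gamma.\end{gathered}$$

We work on this event. Lemma 2 gives $\|x_{\theta^\circ}\|^2\le6$, $\Psi(x_{\theta^\circ})\le e^3<21$ and $c^\top x_{\theta^\circ}\le c^\top x^*+3\gamma$. By (8), $\theta^\circ$ is accepted.

The chosen $\theta$ therefore has $c^\top X_\theta\le c^\top X_{\theta^\circ}\le c^\top x^*+4\gamma$. The point $\hat x=X_\theta-4\gamma c$ lies in $\mathcal X$ and satisfies $c^\top\hat x\le c^\top x^*$.

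Since $\theta$ is accepted, $\|x_\theta\|^2\le8$. Hence (8) applies, and $\Psi(x_\theta)\le25$. Consequently $\Psi(\hat x)\le25e^5\le e^9$, and Markov's inequality gives the bound on $V$.

The number of operations is $O(|\Theta|Nmp)$, and $\Lambda\le\log(2+\log_2m)$. □

### 4.2 Conservatism and new constraints

If the program is strictly feasible, almost all constraints can be satisfied exactly at a vanishing cost.

**Corollary 1.** *In the setting of Theorem 2, suppose that some $\bar x$ in the unit ball has $a_i^\top\bar x\le b_i-s$ for all $i$. Run the method with right-hand sides $b_i-\epsilon$, where $0<\epsilon\le s$. With probability at least $1-r^{-1/2}$,*

$$V(\hat x,0)\le e^{9-\epsilon/\gamma}\qquad\text{and}\qquad c^\top\hat x\le c^\top x^*+2\epsilon/s.$$

*Proof.* Apply Theorem 2 to the point $(1-\epsilon/s)x^*+(\epsilon/s)\bar x$. □

For fixed $s$ and $\epsilon=\sqrt\gamma$, both errors vanish as $\Lambda\to\infty$. The solution also generalizes, despite its possibly large norm.

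**Corollary 2.** *Let $\Lambda\ge\Lambda_0$. Let the $(a_i,b_i)$ be iid from a law $P$ under which $\|a\|\le1$ and $a^\top x^*\le b$ almost surely, where $\|x^*\|\le1$. For each $\epsilon>0$, with probability at least $1-3r^{-1/2}$,*

$$P(a^\top\hat x>b+\epsilon)\le e^{10-\epsilon/\gamma}+m^{-1/3}.$$

*Proof.* Conditionally on $(A,b)$, Proposition 1 and (9) show that $\sum_\theta P(|a^\top(X_\theta-x_\theta)|>\gamma)$ has expectation at most $|\Theta|K/(m\gamma^2)\le m^{-0.9}$. So this sum is at most $m^{-0.4}$ with probability at least $1-m^{-1/2}$.

The Rademacher bound for a ramp loss of width $\gamma$ (Bartlett & Mendelson, 2002) gives, with probability at least $1-1/m$ and for all $\|x\|\le3$,

$$P(a^\top x>b+\epsilon-5\gamma)\le V(x,\epsilon-6\gamma)+C\big(\gamma^{-1}+\sqrt{\log m}\big)/\sqrt m.$$

Apply this to the chosen $x_\theta$, which has $\|x_\theta\|\le3$ and $\Psi(x_\theta)\le25$. □

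Take $-a$ to be a feature vector times its label, and $-b$ to be a fixed margin. Then Corollary 2 says that, at a fixed noise level, a classifier with any fixed accuracy on clean data can be learned from $p^{1-\Omega(1)}$ noisy examples.

## 5 The Lower Bound

In this section we show that the slow rate of Theorem 2 is forced by the problem, whatever the computational resources.

**Theorem 3.** *Let $m\ge m_0$. For every method there is a normalized instance, with $c=0$, on which with probability at least $1/3$,*

$$V\big(\hat x,\Lambda^{-3/2}/C\big)\ge\Lambda^{-2}/C.$$

The lower bound in Theorem 1 follows at once, after enlarging $C$. The upper bound follows from Theorem 2 with $\epsilon=\gamma(9+2\log(1/\gamma))$.

The hard instance is a chain of $L$ hidden directions. A nearly feasible point must follow the chain to its end. However, learning about one direction requires two independent pieces of information about the previous one. Information about the last direction thus involves $2^{L-1}$ rows at once, and such combinations are too weak to be seen.

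### 5.1 The hard instance

Let $L$ be the least integer with $L\ge8$ and $k\triangleq2^{L-1}\ge30(Q+1)$. Then $L\le C\Lambda=O(\log\log m)$. Put

$$n=\Big\lfloor\frac{p-1}L\Big\rfloor,\quad l=\Big\lfloor\frac m{L+2}\Big\rfloor,\quad\delta=\frac1L,\quad\lambda=\frac1{\sqrt{L+1}},\quad\kappa=\frac1{20}.$$

Below, $o(1)$ refers to $m\to\infty$ and is uniform in $p,\sigma,\rho$.

**A small program.** Let $S$ be a uniform random sign. We draw constraints $u_i^\top\zeta\le h_i$ on $\zeta=(\zeta_0,\dots,\zeta_L)$, independently given $S$, in $L+2$ groups of $l$ rows.

- The *anchor* group consists of the constraint $-\zeta_1\le-1$.
- For $1\le t<L$, *link* group $t$ has constraints $u\zeta_t+u'\zeta_{t+1}\le\delta$, where
$$(u,u')=\begin{cases}(1+\delta,-1)&\text{with probability }\delta/((1+\delta)(2+\delta)),\\(-1,-1)&\text{with probability }\delta/(2+\delta),\\(0,\delta)&\text{with probability }1/(1+\delta).\end{cases}$$
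- For $\omega=\pm1$, *terminal* group $\omega$ has constraints $u\zeta_L-\omega\zeta_0\le1$. Here $u$ is uniform on $\{-2,2\}$ if $\omega=S$, and $u=0$ otherwise.

Any remaining rows have $u_i=0$ and $h_i=0$. The point $(S,1,\dots,1)$ is feasible. The link distribution satisfies

$$\mathbb Eu=\mathbb Eu'=\mathbb Euu'=0.\tag{10}$$

We single out $L+1$ *critical types* of row: the anchor rows, the rows with $(u,u')=(1+\delta,-1)$ in each link group, and the terminal rows with $u=2$. Let $e_0,\dots,e_L\ge0$ be the amounts by which $\zeta$ violates them. Then

$$1-\zeta_1\le e_0,\qquad1-\zeta_{t+1}\le(1+\delta)(1-\zeta_t)+e_t,\qquad1-S\zeta_0\le2(1-\zeta_L)+e_L.$$

Since $(1+\delta)^L\le3$, it follows that

$$S\zeta_0\le0\ \text{ or }\ \zeta_L\le\tfrac12\quad\Longrightarrow\quad\max_te_t\ge\frac1{6(L+1)}.\tag{11}$$

**The embedding.** Among the $p$ coordinates, choose one labelled $0$ and disjoint blocks $J_1,\dots,J_L$ of size $n$. Give each $j$ in these blocks an independent uniform sign $w_j$.

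A *slot of level $t$* is a pair $(i,j)$ such that $j\in J_t$ and $\zeta_t$ appears in the description of the group of row $i$, possibly with coefficient zero. The set of slots is deterministic. For a slot of level $t$, put $\mu_{ij}=u_{it}w_j/4\in[-\frac12,\frac12]$. Given $(S,u,w)$, draw independent signs $B_{ij}$ with means $\mu_{ij}$. Set

$$A_{ij}=\frac{\kappa B_{ij}}{\sqrt n}\ \text{ on slots},\qquad A_{i0}=\frac{\kappa u_{i0}}4,\qquad b_i=\frac{\kappa\lambda h_i}4+m^{-1/4}.$$

All other entries are zero, and $c=0$. Every row has norm at most $1$. Only the entries on slots are random.

For $x\in\mathbb R^p$ define

$$\zeta_0(x)=\frac{x_0}\lambda,\qquad\zeta_t(x)=\frac1{\lambda\sqrt n}\sum_{j\in J_t}w_jx_j,\qquad W_i(x)=\sum_{j:\,(i,j)\text{ a slot}}(B_{ij}-\mu_{ij})x_j.$$

Then

$$a_i^\top x-b_i=\frac{\kappa\lambda}4\big(u_i^\top\zeta(x)-h_i\big)+\frac\kappa{\sqrt n}W_i(x)-m^{-1/4}.\tag{12}$$

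Let $x^*$ have $x_0^*=\lambda S$ and $x_j^*=\lambda w_j/\sqrt n$ on the blocks, with zeros elsewhere. It is a unit vector, and $\zeta(x^*)=(S,1,\dots,1)$. By (12) and Hoeffding's inequality, it is feasible with probability at least $1-me^{-n/\sqrt m}$. So the instance is normalized with probability $1-o(1)$.

### 5.2 Proof of Theorem 3

On a slot we observe $Y_{ij}=\tilde A_{ij}/\sigma=sB_{ij}+G_{ij}$, where $s=\kappa/(\sigma\sqrt n)$. We compare this with an observation $\mathcal O$ that reveals each $B_{ij}$ independently with probability $q=2s^2$. The next lemma is a second-moment form of the information percolation comparison cited in Section 1.

**Lemma 3.** *For every function $f$ of $(S,w)$, we have $\mathbb E\big(\mathbb E[f\mid\tilde A]\big)^2\le\mathbb E\big(\mathbb E[f\mid\mathcal O]\big)^2$.*

*Proof.* We change the slots from one kind of observation to the other, one at a time. Fix a slot with sign $B$ and observation $Y$, and condition on the observations at all other slots. Let $\nu$ be the conditional mean of $B$, so that $|\nu|\le1/2$. Let $\chi$ be the conditional covariance of $B$ and $f$.

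Revealing $B$ raises the second moment of the posterior mean of $f$ by $\chi^2/(1-\nu^2)$. Revealing it with probability $q$ raises it by $q$ times this amount.

On the other hand, $Y=BY'$, where $Y'\sim\mathcal N(s,1)$ is independent of $f$, $B$ and the other observations. Given $|Y'|$, the sign of $Y'$ has mean $\vartheta=\tanh(s|Y'|)$. So observing $Y$ raises the second moment by

$$\mathbb E\frac{\vartheta^2\chi^2}{1-\vartheta^2\nu^2}\le\frac{\chi^2}{1-\nu^2}\,\mathbb E\vartheta^2.$$

Finally, $\mathbb E\vartheta^2\le s^2(1+s^2)\le q$. □

The revealed slots form a random bipartite graph $\Gamma$ on rows and columns. Let $\Gamma_j$ be the component of a column $j\in J_L$. Call $j$ *good* if $\Gamma_j$ is a tree with fewer than $k$ rows.

**Lemma 4.** *The component $\Gamma_j$ has at most $2$ vertices in expectation, and $\Pr(j\text{ is not good})\le q+(2\tau)^{-k/2}$.*

*Proof.* A row has at most $2n$ slots, and a column has at most $3l$. For large $m$ we have $l/n\le2m/p$. Hence

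$$2nq\le0.01,\qquad d\triangleq3lq\le\frac{12\kappa^2m}{\sigma^2p}\le\frac{0.03}{\sqrt\tau}.$$

The expected number of paths of length $h$ from $j$ is therefore at most $0.03^h$. This proves the first claim.

If $\Gamma_j$ has a cycle, then there is a path from $j$ whose endpoint has a further edge to an earlier vertex of the path. This has probability at most $q\sum_{h\ge3}h\,0.03^h\le q$.

If $\Gamma_j$ has at least $k$ rows, then it contains a tree rooted at $j$ with exactly $k$ rows and at most $k-1$ other columns. There are at most $16^k$ shapes of rooted plane tree with fewer than $2k$ edges. Each of the relevant shapes has at most $d^k$ embeddings in expectation, since every row is the child of a column. The probability is therefore at most $(16d)^k\le(2\tau)^{-k/2}$. □

The next lemma is where the doubling occurs.

**Lemma 5.** *(a) If all $j\in J_L$ are good, then $\mathbb E[S\mid\mathcal O]=0$. (b) If $j,j'\in J_L$, $j$ is good and $j'\notin\Gamma_j$, then $\mathbb E[w_jw_{j'}\mid\mathcal O]=0$.*

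*Proof.* Condition on $\Gamma$, which is independent of the instance. Given $(S,u,w)$, the likelihood of the revealed signs is proportional to

$$\prod_{(i,j)\in\Gamma}(1+B_{ij}\mu_{ij})=\sum_{H\subseteq\Gamma}B_H\,\mu_H,\tag{13}$$

where $B_H$ and $\mu_H$ are products over the edge set $H$. The expectation $\mathbb E[\mu_H\mid S]$ is a product of one factor for each vertex of $H$. Call a vertex *balanced* if its factor is nonzero.

A balanced column or terminal row has even degree. By (10), a balanced link row has degree at least two. Also by (10), if it has exactly one edge at its higher level, then it has at least two at its lower level.

We claim that if $j\in J_L$ is good and $H$ has an edge at $j$, then the component of $j$ in $H$ has an unbalanced vertex other than $j$. Suppose not, and root this tree at $j$. We show by induction from the leaves that the subtree below any edge of level $t$ has at least $2^{t-1}$ rows. Consider the endpoint of the edge that is farther from the root.

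- If it is an anchor row, then $t=1$ and the row itself suffices.
- If it is a column or a terminal row, then it has a child edge of level $t$.
- If it is a link row with levels $t$ and $t+1$, then it has a child edge of level at least $t$.
- If it is a link row with levels $t-1$ and $t$, then it has a child edge of level $t$, or two child edges of level $t-1$.

This completes the induction. An edge at $j$ has level $L$, so $\Gamma_j$ has at least $k$ rows. This contradiction proves the claim.

For (a), the claim gives $\mathbb E[\mu_H\mid S]=0$ whenever $H$ meets $J_L$. The other sets $H$ contain no terminal row, so their expectations do not depend on $S$. By (13), the revealed signs have the same likelihood under both values of $S$.

For (b), we have $\mathbb E[w_jw_{j'}\mu_H\mid S]=0$ for every $H$. If $H$ has no edge at $j$, this is because $\mathbb Ew_j=0$. Otherwise the claim supplies a zero factor at a vertex other than $j$ and $j'$. Now use (13) and Bayes' rule. □

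It remains to show that a method cannot use the terms $W_i$ in (12) to cancel its violations, however large its output. By conditioning on its random seed, we may take the method to be deterministic.

**Lemma 6.** *With probability $1-o(1)$, each critical type contains at least $l/(1600L)$ rows with $W_i(\hat x)\ge0$.*

*Proof.* Condition on $(\tilde A,S,u,w)$, which fixes $\hat x$. By Chernoff bounds, with probability $1-o(1)$ each critical type has at least $l/(12L)$ rows, and every row satisfies $\sum_jY_{ij}^2\le4n$, where the sum is over its slots. Assume both.

The $B_{ij}$ are conditionally independent, with means $\mu_{ij}'=\tanh(\operatorname{artanh}\mu_{ij}+sY_{ij})$. Hence

$$\sum_j(\mu_{ij}'-\mu_{ij})^2\le4ns^2\le0.01,$$

and in particular $|\mu_{ij}'|\le0.6$.

Fix a row $i$, and let $\varsigma^2$ be the conditional variance of $W_i(\hat x)$. Then $\varsigma^2\ge0.64\sum_j\hat x_j^2$, again summing over the slots of the row. If $\varsigma=0$, then $W_i(\hat x)=0$. Otherwise, Cauchy–Schwarz shows that the conditional mean of $W_i(\hat x)$ is at most $\varsigma/8$ in absolute value.

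Let $W$ be $W_i(\hat x)$ minus this mean. A sign with mean $\mu'$ has kurtosis $(1+3\mu'^2)/(1-\mu'^2)\le3.25$, so $\mathbb EW^4\le4\varsigma^4$. By Hölder's inequality, $\mathbb E|W|\ge\varsigma/2$. Therefore

$$\varsigma/4\le\mathbb E\max(W,0)\le\varsigma/8+\varsigma\sqrt{\Pr(W\ge\varsigma/8)}.$$

So $W_i(\hat x)\ge0$ with conditional probability at least $1/64$, independently across rows. A Chernoff bound and a union bound over the $L+1$ types finish the proof. □

*Proof of Theorem 3.* We first show that $\zeta(\hat x)$ satisfies the hypothesis of (11) with probability at least $0.45$.

*Case 1: $\rho>m^{1/5}$.* Then $r\ge m^{1/5}$. The choice of $k$ gives $(2\tau)^{-k/2}\le(2\tau r)^{-15}$, and $n\le m\tau$. By Lemma 4, the probability that some $j\in J_L$ is not good is at most

$$nq+m^{-2}\le0.005+m^{-2}\le0.01.$$

Lemmas 3 and 5(a) give $\mathbb E\big|\mathbb E[S\mid\tilde A]\big|\le0.1$. Hence $\Pr(S\hat x_0\le0)\ge0.45$.

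*Case 2: $\rho\le m^{1/5}$.* Then $\rho=r=(2\tau)^Q$. Let $\Omega$ be the matrix with entries $\mathbb E[w_jw_{j'}\mid\tilde A]/n$ for $j,j'\in J_L$. By Lemmas 3, 4 and 5(b),

$$\mathbb E\|\Omega\|_F^2\le q+(2\tau)^{-k/2}+2/n\le(2\tau)^{-k/2}+3/n.$$

Since $\|\hat x\|\le\rho$ and $k\ge16Q$,

$$\mathbb E\,\zeta_L(\hat x)^2\le(L+1)\rho^2\,\mathbb E\|\Omega\|_F\le(L+1)\Big(2^{-k/8}+m^{2/5}\sqrt{3/n}\Big)\le9\cdot2^{-16}+o(1).$$

Hence $\Pr(\zeta_L(\hat x)\le1/2)\ge0.99$ for large $m$.

In both cases, combine (11), (12) and Lemma 6. With probability at least $0.45-o(1)$, the instance is normalized and at least $l/(1600L)$ of its constraints are violated by at least

$$\frac{\kappa}{24(L+1)^{3/2}}-m^{-1/4}.$$

This bound holds for every seed, so it holds for randomized methods. By averaging, the violation occurs with probability at least $1/3$ on some fixed normalized instance. Since $L\le C\Lambda=O(\log\log m)$, the theorem follows. □

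## 6 Discussion

We have determined when a linear program can be solved from one noisy observation of each constraint. The limit is $p=m^{1+o(1)}$, which lies beyond the point where the constraints or their principal components can be estimated. The price is paid in the norm of the solution. Robust counterparts penalize this norm, but Theorem 3 shows that consistency requires letting it grow.

The results are asymptotic, and the constants make the replication method impractical as stated. The lower bound shows that no method converges substantially faster on all instances, so faster rates must come from structure. The proofs suggest that the relevant structure is the number of sequential steps needed to solve the noiseless program.

Several questions remain. The bounds in Theorem 1 differ by a factor of $\log^5\Lambda$. The construction (2) uses Gaussian noise of known variance, and we do not know whether the threshold persists for an unknown noise law. It would also be interesting to find the threshold for structural sets other than balls, and for nonlinear convex constraints.

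## References

Abbe, E., & Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, *30*.

Bartlett, P. L., & Mendelson, S. (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, *3*.

Belloni, A., Rosenbaum, M., & Tsybakov, A. B. (2017). Linear and conic programming estimators in high dimensional errors-in-variables models. *Journal of the Royal Statistical Society B*, *79*.

Benaych-Georges, F., & Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis*, *111*.

Brennan, M., Bresler, G., & Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *Conference on Learning Theory*.

Carpentier, A., Delattre, S., Roquain, E., & Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Annals of Statistics*, *49*.

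Cesa-Bianchi, N., Shalev-Shwartz, S., & Shamir, O. (2011). Online learning of noisy data. *IEEE Transactions on Information Theory*, *57*.

Drori, Y., & Taylor, A. B. (2020). Efficient first-order methods for convex minimization: A constructive approach. *Mathematical Programming*, *184*.

Gupta, V., & Rusmevichientong, P. (2021). Small-data, large-scale linear optimization with uncertain objectives. *Management Science*, *67*.

Hirshberg, D. A. (2021). Least squares with error in variables. arXiv:2104.08931.

Janson, S. (1997). *Gaussian Hilbert spaces*. Cambridge University Press.

Karmarkar, I., O'Carroll, L., & Sidford, A. (2026). Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.

Kong, W., & Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Kornowski, G., & Shamir, O. (2024). The oracle complexity of simplex-based matrix games. arXiv:2412.06990.

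*Learning with erasures* (2027). arXiv:2612.39885.

Loh, P.-L., & Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Annals of Statistics*, *40*.

Montanari, A., & Wein, A. S. (2022). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.

Nemirovski, A., & Yudin, D. (1983). *Problem complexity and method efficiency in optimization*. Wiley.

Polyanskiy, Y., & Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, *2*.

Xu, H., Caramanis, C., & Mannor, S. (2012). Statistical optimization in high dimensions. *AISTATS*, PMLR *22*, 1332–1340.

Xu, H., Caramanis, C., & Mannor, S. (2016). Statistical optimization in high dimensions. *Operations Research*, *64*, 958–979.
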